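\documentclass[a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ul}{\underline}
\newcommand{\op}[1]{\mathsf{#1}}

\title{Round-off Errors That Compute: Turing Completeness\\
of a Verified Wave Equation Program near the CFL Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boldo, Cl\'ement, Filli\^atre, Mayero, Melquiond, and Weis verified a C program
that solves the one-dimensional wave equation by the three-point scheme. We
prove that the round-off errors of this program can simulate every
one-dimensional cellular automaton, with constant slowdown. The statements of
the program are unchanged and run in binary64 arithmetic with rounding to
nearest. We assume that the square~$a$ of the CFL number lies in $[0.998,1]$,
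and we lift the limits on the size of the grid. The computation takes place in
a region where the exact solution is constant. It is encoded in initial errors
smaller than those tolerated by the specification. As a consequence, for
eventually periodic initial errors, it is undecidable whether the round-off
error in that region always stays within $15\times2^{-53}$. When
$a\ge1-2^{-49}$, no algorithm can even separate this case from the case where
the error exceeds~$2^{-10}$. On a given finite grid the question is P-complete,
and it is coNP-complete if each initial value may be chosen among two.

\medskip\noindent\textbf{Keywords:} rounding error analysis, acoustic wave
equation, verification of numerical programs, cellular automata,
undecidability.
\end{abstract}

\section{Introduction}

A program that solves a partial differential equation commits a small error at
nearly every operation. To certify it, one usually bounds each of these errors
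and then studies how the numerical scheme carries them along. The resulting
bound grows with the number of time steps, and it is often far above the error
observed in practice.

One would like tools that close this gap, by deciding whether a proposed error
bound actually holds. Linear schemes with constant coefficients look like the
most favorable case. Their programs contain no test on floating-point values,
and their exact behavior is given by Fourier analysis. We show that no such
decision procedure exists for one of the simplest of them. Rounding alone turns
it into a universal computer.

\paragraph{Our case study.}

We take the program for the vibrating string that was verified in~\cite{wave}.
Its round-off error after $k$ steps was proved there to be at most
$78\times2^{-53}(k+1)(k+2)$, for $k$ up to about $7.6\times10^6$. That work
left open the conditions under which the errors of a scheme compensate so well.

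We keep the statements of the program and their order of evaluation, and we
allow grids of any size. The coefficient $a=(c\Delta t/\Delta x)^2$ is any
floating-point number in $[0.998,1]$. This covers the CFL numbers from $0.999$
to~$1$; the total error bound of~\cite{wave} is smallest near this limit. We
look at a portion of the string that is flat and at rest, away from the
influence of its ends. Its initial position is supplied with an error of at
most $15\times2^{-53}$, whereas the specification accepts $28\times2^{-53}$.
Under these assumptions we prove the following.
\begin{itemize}
\item With suitable initial errors, the last bits of the computed array display
  the evolution of any given cellular automaton (Theorem~\ref{th:ca}).
\item For eventually periodic initial errors, it is undecidable whether the
  round-off error ever exceeds $15\times2^{-53}$. If $a\ge1-2^{-49}$, this
  remains so under the promise that an error that exceeds this bound goes on to
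  exceed $2^{-10}$ (Theorem~\ref{th:undec}).
\item On a finite grid the same question is P-complete. It is coNP-complete
  when each initial value ranges over two numbers (Theorem~\ref{th:finite}).
\end{itemize}
Some true bounds on the round-off error of this program, stated for all grid
sizes, are therefore out of reach of any given sound proof assistant.

\paragraph{Method and tools.}

For $a=1$, the scheme transports two waves in opposite directions without
deforming them. For $a$ close to~$1$ and waves of small amplitude, rounding
erases the difference between $a$ and~$1$, so the program does the same. Now
let the string rest at a power of two. The spacing of floating-point numbers
doubles at that height, and the two waves interact whenever an intermediate
result of their crossing falls above it. We use one wave as a tape and the
other as a stream of instructions. The first two subtractions of the loop body
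provide reversible tests and additions. Its last addition provides erasure.
The proofs use only arithmetic modulo~$4$ on small integers, and can be checked
by hand. They have not been mechanized.

\paragraph{State of the art.}

The quadratic bound comes from~\cite{floats,wave,trusting}. Mezzarobba
rederived and sharpened it with generating series~\cite{mezz}. These analyses
treat the local errors as arbitrary bounded quantities. Croci and Giles showed
how rounding to nearest makes solvers for the heat equation
stagnate~\cite{croci}. A related absorption of small terms is what suppresses
dispersion here.

The closest earlier results concern linear iterations whose matrix is part of
the input. Baier et al.\ proved a PSPACE-completeness result for reachability
under fixed-point rounding~\cite{baier}. Lefaucheux, Ouaknine, Purser, and
Sharifi proved that reachability is undecidable under floating-point rounding
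with unbounded exponents~\cite{lops}. Murphy built general computations out of
floating-point additions and multiplications by constants~\cite{murphy}, so the
idea that rounding supplies a usable nonlinearity is not ours. In all these
works the arithmetic circuit is designed for the simulation. Here it is a fixed
three-point stencil, written and verified for another purpose, and only the
last bits of the data are free. We know of no earlier universality result of
this kind for a standard finite difference scheme. The noncomputable waves of
Pour-El and Richards~\cite{pourel} concern the continuous equation and are
unrelated.

We borrow three ideas. Eventually periodic initial configurations are used as
in Cook's proof for Rule~110~\cite{cook}. Temporary results are removed by
running their computation backward, as in Bennett's work~\cite{bennett}. A
periodic array is driven by instructions broadcast to all its cells, as in
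Lloyd's~\cite{lloyd}.

\paragraph{Outline.}

Section~\ref{sec:scheme} recalls the scheme and the program, and describes our
data. Section~\ref{sec:errors} gives an exact description of the round-off
errors for these data. Section~\ref{sec:prog} turns them into a computer.
Section~\ref{sec:verif} draws the consequences for verification.

\section{The Scheme and Its Program}
\label{sec:scheme}

\subsection{The Discrete Equations}

Consider the equation $\partial_t^2p=c^2\partial_x^2p$, with initial position
$p_0$ and zero initial velocity. On a grid with steps $\Delta x$ and
$\Delta t$, the three-point scheme reads
\begin{align*}
p_i^1&=p_i^0+\tfrac a2\,(p_{i+1}^0-2p_i^0+p_{i-1}^0),\\
p_i^{k+1}&=2p_i^k-p_i^{k-1}+a\,(p_{i+1}^k-2p_i^k+p_{i-1}^k)\qquad(k\ge1),
\end{align*}
where $a=(c\Delta t/\Delta x)^2$ and $p_i^0$ is the value of $p_0$ at the grid
point~$i$.

\subsection{Program}

The program of~\cite{wave} computes the first time step by
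\begin{verbatim}
    dp = p[i+1][0] - 2.*p[i][0] + p[i-1][0];
    p[i][1] = p[i][0] + 0.5*a*dp;
\end{verbatim}
and the following ones by
\begin{verbatim}
    dp = p[i+1][k] - 2.*p[i][k] + p[i-1][k];
    p[i][k+1] = 2.*p[i][k] - p[i][k-1] + a*dp;
\end{verbatim}
Operations associate to the left. Each is performed in IEEE-754 binary64
arithmetic~\cite{ieee}, with rounding to nearest and ties to even. From now on,
$a$ denotes the value of the variable \texttt{a}, and we assume
\begin{equation}
\label{e:a}
0.998\le a\le1.
\end{equation}

Let $\ul p_i^k$ be the computed value of \texttt{p[i][k]}. As in~\cite{wave},
the \emph{round-off error} is $\Delta_i^k=\ul p_i^k-p_i^k$. It includes the
error on the initial position, for which the specification requires
$|\Delta_i^0|\le14\times2^{-52}$.

\subsection{Data and Assertion}

Fix a smooth function $p_0$ with compact support in $(0,1)$, with values in
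$[0,\frac1{16}]$, and equal to $\frac1{16}$ on $[\frac14,\frac34]$. Divide
$[0,1]$ into $4K$ intervals, and number the grid points from the middle of the
string. In the triangle
\begin{equation}
\label{e:triangle}
|i|+k\le K,\qquad k\ge0,
\end{equation}
both $p_i^k$ and $\ul p_i^k$ depend only on the initial values with $|i|\le K$.
In particular $p_i^k=\frac1{16}$ there, whatever the CFL number.

We shall therefore run the program on the infinite grid $i\in\Z$, and put
$\Delta_i^k=\ul p_i^k-\frac1{16}$. A property of all the points of this grid is
the same as a property of the triangles~\eqref{e:triangle} for all grid sizes.
The property that we study is the assertion
\begin{equation}
\label{e:assert}
|\Delta_i^k|\le15\times2^{-53}.
\end{equation}
A binary64 number within $15\times2^{-53}$ of $\frac1{16}$ is called
\emph{admissible}. All our initial values will be admissible.

\section{Exact Description of the Round-off Errors}
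\label{sec:errors}

\subsection{Local Round-off Errors}

We measure all numbers in units of $u=2^{-57}$, and put $N=2^{53}$. Thus
$\frac1{16}=Nu$ and $15\times2^{-53}=240u$. We write
\[\ul p_i^k=(N+n_i^k)\,u,\qquad\text{that is,}\qquad \Delta_i^k=n_i^k\,u.\]
In these units, the floating-point numbers in $[N/2,N]$ are the integers, and
those in $[N,2N]$ are the even integers. For an integer $n$ with $|n|\le N/2$,
the number $N+n$ is hence rounded to $N+n+E(n)$, where
\[
E(n)=\begin{cases}
-1&\text{if $n>0$ and $n\equiv1$,}\\
+1&\text{if $n>0$ and $n\equiv3$,}\\
0&\text{if $n\le0$ or $n$ is even.}
\end{cases}
\]
Here and below, $\equiv$ denotes congruence modulo~$4$.

\begin{lemma}
\label{l:local}
Let $k\ge1$. Suppose that $o=n_i^{k-1}$, $m=n_i^k$, $r=n_{i+1}^k$, and
$l=n_{i-1}^k$ are integers of absolute value at most $2^{48}$. Put
\begin{gather*}
z=2m-o,\qquad z'=2m-r,\\
D=r+l-2m-E(z'),\qquad S=r+l-o+E(z)-E(z').
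\end{gather*}
Assume that $(1-a+2^{-53})\,|D|<\frac12$.
\begin{enumerate}
\item[(a)] If $S\le0$ or $S$ is even, then $n_i^{k+1}=S$.
\item[(b)] If $S>0$, $S\equiv1$, and $z\le0$, then $n_i^{k+1}=S-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Doubling is exact. The first subtraction has the exact result $-(N+z')$, which
is rounded to $-(N+z'+E(z'))$. Adding $N+l$ gives the integer~$D$, without
error. The second subtraction gives $N+z+E(z)$. The product \texttt{a*dp} gives
$D+\varepsilon$, with $|\varepsilon|\le(1-a+2^{-53})|D|<\frac12$. Since
$z+E(z)+D=S$, the last addition rounds $N+S+\varepsilon$.

In case~(a), $N+S$ is a floating-point number, and its neighbors are at
distance at least~$1$. In case~(b) we have $D=S-z>0$, so $\varepsilon\le0$
because $a\le1$ and rounding is monotone. If $\varepsilon<0$, the nearest even
integer is $N+S-1$. If $\varepsilon=0$, the tie is broken in favor of the same
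number, which is a multiple of~$4$.
\end{proof}

By~\eqref{e:a}, the assumption on $D$ holds whenever $|D|\le241$.

\subsection{Two Crossing Waves}

We first describe the interaction of the two waves as an operation on
sequences of integers.

A \emph{row} is a triple of integers $(f,f',\gamma)$ with $\gamma\equiv0$. We
call $f$ and $f'$ its initial and final \emph{levels}, and we attach to it the
even integer $F=\gamma/2-2$. Rows are required to satisfy
\begin{equation}
\label{e:row}
-113\le f,f',F\le0,\qquad 2F\le\min(f,f'),\qquad |f-F|\le60,\qquad|f'-F|\le60.
\end{equation}
A \emph{tape} is a sequence of integers $T=(T_y)_{y\ge0}$ with $T_0=0$ and
$-7\le T_y\le48$. It is \emph{even} if all its entries are. We put $G_y=32$ for
even~$y$, and $G_y=2$ for odd~$y$, so that
\[
C_y:=2(F+G_y)=\begin{cases}\gamma+60&\text{if $y$ is even,}\\
\gamma&\text{if $y$ is odd.}\end{cases}
\]

Given a row and two tapes $T$ and $T'$, define
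\[z_y=C_y-f-T_y,\qquad z'_y=C_y-f'-T'_y.\]
The \emph{carry} at position $y$ is $U_y=T'_y-T_y$, and the \emph{kick} is
$\kappa_y=E(z_y)-E(z'_y)$. Finally, let $S_y=f'+T_{y+1}+U_y+\kappa_y$. We say
that the row \emph{maps $T$ to $T'$} if, for every $y\ge0$, one of the
following holds:
\begin{enumerate}
\item[(a)] $U_{y+1}=U_y+\kappa_y$, and $S_y\le0$ or $S_y$ is even;
\item[(b)] $U_{y+1}=U_y+\kappa_y-1$, and $S_y>0$, $S_y\equiv1$, $z_y\le0$.
\end{enumerate}
The row thus scans the tape with a carry that starts from $U_0=0$ and is
modified by the kicks. When $f'\le-48$, the equation
$U_{y+1}=U_y+\kappa_y$ suffices for~(a), since it implies
$S_y=f'+T'_{y+1}\le0$.

A \emph{schedule} is a sequence of rows $(f_x,f_{x+1},\gamma_x)$, $x\ge0$, with
$f_0=0$. Given a schedule and an even tape $T^0$, define $\varphi:\Z\to\Z$ by
\begin{equation}
\label{e:data}
\varphi(2x)=f_x,\quad\varphi(2x+1)=F_x,\quad
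\varphi(-2y)=T^0_y,\quad\varphi(-2y-1)=G_y\qquad(x,y\ge0).
\end{equation}
The corresponding initial values are given by $n_i^0=2\varphi(i)$. They are
admissible, since $n_i^0$ is even and $|n_i^0|\le226$.

\begin{lemma}
\label{l:waves}
Let $T^1,T^2,\dots$ be tapes such that row $x$ maps $T^x$ to $T^{x+1}$ for
every~$x$. Then the program computes
\begin{equation}
\label{e:array}
n_i^k=\begin{cases}
f_x+T_y^x&\text{if $(i,k)=(x-y,\,x+y)$ with $x,y\ge0$,}\\
\varphi(i+k)+\varphi(i-k)&\text{at all other points.}
\end{cases}
\end{equation}
In particular $|n_i^k|\le226$ everywhere. If conditions (a) or (b) are only
known for $x<X$ and $y<Y$, then \eqref{e:array} holds at the points where
$k+i\le2X$ and $k-i\le2Y+1$.
\end{lemma}

\begin{proof}
Call a point even or odd according to the parity of $i+k$. The two formulas
in~\eqref{e:array} agree when $x=0$ or $y=0$, since $f_0=T_0^x=0$. We show by
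induction on $k$ that the program produces this array.

We first bound $D$. Among two horizontally adjacent points, one is even and one
is odd. Their values are sums of two terms that can be paired off. A pair
consists either of a level and the number $F$ of a row with that level, or of a
tape entry and some~$G_y$. The terms of a pair differ by at most~$60$ in the
first case, by~\eqref{e:row}, and by at most~$46$ in the second. Adjacent
values thus differ by at most~$120$, and $|D|\le241$ at every point.

For the first time step, all the $n_i^0$ are even, so \texttt{dp} is exact.
The program then rounds $N+\varphi(i+1)+\varphi(i-1)+\varepsilon/2$, with
$|\varepsilon|<\frac12$. The integer $\varphi(i+1)+\varphi(i-1)$ is nonpositive
if $i$ is odd and positive, and it is even otherwise. Hence it equals~$n_i^1$.

For $k\ge1$, we apply Lemma~\ref{l:local} to the point $(i,k+1)$. There are
three cases.

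\emph{The point is odd, or $i\le-(k+1)$.} Then $o$, $r$, $l$ are even, and are
given by the second formula. So $E(z)=E(z')=0$, and $S=r+l-o$ is even. This is
the value of the second formula at $(i,k+1)$.

\emph{The point is even and $i\ge k+1$.} Then $m=F_x+F_{x'}$ for two rows $x$
and~$x'$. Each of $o$ and $r$ is the sum of a level of row~$x$ and a level of
row~$x'$. By~\eqref{e:row} we get $z\le0$ and $z'\le0$. Again $S=r+l-o$ is the
value of the second formula, and it is nonpositive, being a sum of two levels.

\emph{The point is even and $|i|<k+1$.} Write $(i,k)=(x-y,x+y+1)$ with
$x,y\ge0$. Then
\[m=F_x+G_y,\qquad o=f_x+T^x_y,\qquad r=f_{x+1}+T_y^{x+1},\qquad
l=f_x+T_{y+1}^x.\]
The quantities $z$, $z'$, $S$ of Lemma~\ref{l:local} are thus the quantities
$z_y$, $z'_y$, $S_y$ of row~$x$. In both cases (a) and (b), that lemma gives
$n_i^{k+1}=f_{x+1}+T^{x+1}_{y+1}$.

For the last claim, a point depends only on points where neither $k+i$ nor
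$k-i$ is larger. The induction can therefore be confined to the stated region,
in which the third case occurs only for $x<X$ and $y<Y$.
\end{proof}

\section{Programming the Round-off Errors}
\label{sec:prog}

\subsection{Instructions}

The entry $T_{2j}$ of a tape is called \emph{register}~$j$, and lies in
$[0,48]$. For $j\ge1$, the entry $T_{2j-1}$ is called \emph{flag}~$j$. The
\emph{class} of both is $s=j\bmod2$. A flag of class~$s$ takes one of two
values: it is \emph{down} if it equals $-3-4s$, and \emph{up} if it equals
$-2-4s$. A tape is \emph{aligned} if its registers are multiples of~$4$, and we
then write $T_{2j}=4V_j$.

Table~\ref{t:rows} lists the rows that we need. They all
satisfy~\eqref{e:row}. The \emph{reverse} of a row $(f,f',\gamma)$ is the row
$(f',f,\gamma)$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|l|}
\hline
Row & $f$ & $f'$ & $\gamma$ & $F$ & Parameters\\\hline
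high idle & \multicolumn{2}{c|}{any in $[-55,0]$} & $-116$ & $-60$ & \\\hline
low idle & \multicolumn{2}{c|}{any in $[-113,-48]$} & $-176$ & $-90$ & \\\hline
$\op{raise}(\theta)$ & $-49$ & $4\theta-113$ & $4\theta-112$ & $2\theta-58$
  & $0\le\theta\le12$\\\hline
$\op{add}_1(s)$ & $-53$ & $-49$ & $-52-4s$ & $-28-2s$ & $s=0,1$\\\hline
$\op{add}_2(s)$ & $-51$ & $-55$ & $-56-4s$ & $-30-2s$ & $s=0,1$\\\hline
$\op{cut}(\theta,e)$ & $e-51$ & $e+1-4\theta$ & $-60$ & $-32$
  & $1\le\theta\le11$, $0\le e\le3$\\\hline
$\op{alarm}$ & $-53$ & $-49$ & $-100$ & $-52$ & \\\hline
\end{tabular}
\caption{The instruction set.}
\label{t:rows}
\end{table}

\begin{lemma}
\label{l:rows}
An idle row maps a tape to itself if $f'\le-48$, or if the tape is even and
$f'=0$. On an aligned tape, the other rows act as follows, and change nothing
else.
\begin{enumerate}
\item If all flags are down, $\op{raise}(\theta)$ puts flag $j+1$ up for every
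  $j$ such that $V_j\ge\theta$.
\item The four rows $\op{add}_1(s)$, $\op{add}_1(s)$, $\op{add}_2(s)$,
  $\op{add}_2(s)$ add $1$ to $V_j$ for every $j\ge1$ of class~$s$ whose flag is
  up, provided that the results are at most~$12$.
\item The four rows $\op{cut}(\theta,0),\dots,\op{cut}(\theta,3)$ subtract $1$
  from every $V_j$ that is at least~$\theta$.
\item The row $\op{alarm}$ maps the tape to itself if no $V_j$ equals~$3$. With
  a zero carry, its kick at register $j$ is $-1$ if $V_j=3$, and its other kicks
  vanish.
\end{enumerate}
Moreover, if a row $\op{raise}$, $\op{add}_1$, or $\op{add}_2$ maps $T$ to $T'$,
then its reverse maps $T'$ to~$T$.
\end{lemma}

\begin{proof}
We drop the index $y$. Note that the kick vanishes if $z$ and $z'$ are both
even, or both nonpositive, or both positive with $z\equiv z'$. In an idle row
with $T'=T$, all the $z$ and $z'$ are negative, and~(a) holds. In items 1, 2,
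and~4 we have $f'\le-48$, so it is enough to follow the carry.

1. At register $j$, reached with a zero carry,
\[z=4(\theta-V_j)-3,\qquad z'=61-4V_j.\]
Thus $E(z')=-1$. Also $E(z)=-1$ if $V_j<\theta$, and $E(z)=0$ otherwise. The
carry $U$ at flag $j+1$ is therefore $1$ if $V_j\ge\theta$, and $0$ otherwise.
At that flag, of class $s$, the number $z=4\theta-60+4s$ is even and
$z'=4+4s-U$. The kick is $-U$, so the next register is reached with a zero
carry.

2. Consider a flag of class $s'$, reached with a zero carry. If it is down, $z$
and $z'$ are even. If it is up, put $\sigma=4(s'-s)\in\{-4,0,4\}$. Then
\[(z,z')=(3+\sigma,\,-1+\sigma)\ \text{ for }\op{add}_1(s),\qquad
(z,z')=(-3+\sigma,\,1+\sigma)\ \text{ for }\op{add}_2(s).\]
The kick is $1$ if $\sigma=0$, and $0$ otherwise. At a register with value $R$
and carry $U\in\{0,1\}$, we have
\begin{align*}
(z,z')&=(61-4s-R,\ 57-4s-R-U)&&\text{for }\op{add}_1(s),\\
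(z,z')&=(55-4s-R,\ 59-4s-R-U)&&\text{for }\op{add}_2(s).
\end{align*}
These numbers are positive, so the kick vanishes if $U=0$. A register that
receives $U=1$ does so in all four rows, and is met with $R\equiv0,1,2,3$ in
turn. The pair $(z,z')$ is then congruent to $(1,0)$, $(0,3)$, $(1,0)$,
$(0,3)$. Each time the kick is $-1$, which resets the carry.

3. Before $\op{cut}(\theta,e)$, by induction on $e$, register $j$ holds $4V_j-e$
if $V_j\ge\theta$, and $4V_j$ otherwise; here $V_j$ is the original value. A
flag reached with a zero carry has $z,z'<0$, so its kick vanishes. The number
$S$ that determines the next register is then $f'$ plus the current value of
that register.

If $V_j<\theta$, then $S=4(V_j-\theta)+e+1\le0$, and the register is unchanged
by~(a). At this register, $z'=-S\ge0$ and $z=z'+52-4\theta$, so the kick
vanishes. The same computation of the kick applies to register~$0$.

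If $V_j\ge\theta$, then $S=4(V_j-\theta)+1$ and case~(b) applies. The register
decreases by~$1$, so the carry is $-1$. At this register, $z'=1-S$ is even,
while $z=51-4V_j$ is positive and congruent to~$3$. The kick is $+1$.

In both cases the next flag is reached with a zero carry. Condition~(a) holds
for it, as $f'\le0$ and flags are negative.

4. At a flag, $z,z'<0$. At register $j$, we have $(z,z')=(13-4V_j,\,9-4V_j)$.

Finally, exchanging $(f,T)$ with $(f',T')$ exchanges $z$ with $z'$, and so
changes the sign of all carries and kicks. This proves the claim on reverse
rows, since both of their levels are at most~$-48$.
\end{proof}

Consecutive rows of a schedule must share a level. Every row that is not idle,
including the reverse rows just considered, starts at a level at most~$-48$.
One idle row leads from any level to~$-48$. A second one leads from $-48$ to
any starting level, or to level~$0$ if the tape is even. Such pairs of idle
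rows are inserted wherever needed, using high idle rows when possible.

\subsection{Operations on Registers}

In this section, tapes are aligned and their flags are down between two
operations. Let $\op{inc}(s,\theta)$ consist of $\op{raise}(\theta)$, the four
rows of item~2, and the reverse of $\op{raise}(\theta)$. By
Lemma~\ref{l:rows}, it adds $1$ to $V_j$ for every $j\ge1$ of class~$s$ such
that $V_{j-1}\ge\theta$. Running the four middle rows in reverse, and in the
opposite order, gives an operation $\op{dec}(s,\theta)$ that subtracts~$1$
instead. Both are valid under the following condition:
\begin{equation}
\label{e:valid}
\text{all the $V_j$ stay in $[0,12]$, and no test $V_j\ge\theta$ changes its
outcome.}
\end{equation}
Its second part ensures that the reverse of $\op{raise}(\theta)$ puts all flags
down again. We write $\op{cut}(\theta)$ for the four rows of item~3.

Each register now stores a \emph{digit} $v_j\in\{0,\dots,5\}$, with $v_0=0$,
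according to
\[V_j=v_j\ \text{ in class $0$},\qquad V_j=6+v_j\ \text{ in class $1$}.\]

\begin{lemma}
\label{l:send}
Let $s$ be a class, let $q\ge1$ be an integer, and let $g$ map digits to
nonnegative integers, with $g(0)=0$. There is a finite sequence of rows
$\op{send}_s(g,q)$ that performs
\[v_{j+1}\leftarrow v_{j+1}+g(v_j),\qquad v_j\leftarrow\lfloor v_j/q\rfloor\]
for all $j$ of class~$s$, on every tape for which the results are digits.
\end{lemma}

\begin{proof}
Let $1\le w\le5$ and $\theta=w+6s$. The operation $\op{inc}(1-s,\theta)$
followed by $\op{dec}(1-s,\theta+1)$ adds $1$ to $v_{j+1}$ exactly when $j$ is
of class~$s$ and $v_j=w$. Let us check~\eqref{e:valid}. If $s=0$, the modified
$V_j$ stay in $[6,12]$, and both thresholds are at most~$6$. If $s=1$, they stay
in $[0,6]$, and both thresholds are at least~$7$. Repeating this $g(w)$ times
for each $w$ performs the first assignment.

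Next, we can subtract $1$ from the digits of class~$s$ that are at least~$w$.
For $s=1$, use $\op{cut}(6+w)$. For $s=0$, first apply $\op{inc}(1,0)$, which
increments every $V_j$ of class~$1$. Then apply $\op{cut}(w)$, which restores
these and acts as required on class~$0$. Do this for each $w$ that is not a
multiple of~$q$, in decreasing order. A digit $v$ is decremented once for each
such $w\le v$, and becomes $\lfloor v/q\rfloor$.
\end{proof}

\subsection{Cellular Automata}

A \emph{cellular automaton} has a set of states $\Sigma=\{0,1\}^B$ and a rule
$\Phi:\Sigma^3\to\Sigma$. From an initial configuration $(\xi_\nu^0)_{\nu\ge0}$,
it evolves by
\[\xi_\nu^{t+1}=\Phi(\xi_{\nu-1}^t,\xi_\nu^t,\xi_{\nu+1}^t)\quad(\nu\ge0),
\qquad\xi_{-1}^t=(0,\dots,0).\]
Any Turing machine with a one-way infinite tape is simulated step for step by
such an automaton, whose states record a tape symbol and possibly a control
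state. A \emph{word} will mean a finite sequence of admissible numbers.

\begin{theorem}
\label{th:ca}
From a cellular automaton, one can compute words $R$, $W_*$, and $W(\sigma)$ for
$\sigma\in\Sigma$, and positive integers $X$, $\ell$, $\rho$, with the following
property. Let $0.998\le a\le1$, and run the program on the infinite grid with
the initial values
\begin{equation}
\label{e:words}
\cdots W(\xi_2^0)\,W(\xi_1^0)\,W(\xi_0^0)\,W_*\,R\,R\,R\cdots,
\end{equation}
where the first copy of $R$ starts at $i=0$. Then
assertion~\eqref{e:assert} holds everywhere. Moreover, for $t,\nu\ge0$ and
$0\le\beta<B$, bit $\beta$ of $\xi_\nu^t$ is the last but one bit of the
significand of $\ul p_i^k$, where
\[i=Xt-2j,\qquad k=Xt+2j,\qquad j=2+2(\ell\nu+\beta)+\rho t.\]
\end{theorem}

\begin{proof}
\emph{Heads and data.} We use configurations in which the digits of one class
are all zero. A digit of the other class, say $s$, is read as $2h+b$. Here
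$b\in\{0,1\}$ is a data bit. The value $h=0$ means that no head is present,
while $h=1$ and $h=2$ denote a head whose accumulator holds $0$ and~$1$
respectively. Digits of negative index are taken to be zero. We build three
operations. Each moves the whole configuration forward by one register, and has
the additional effect described.

\emph{Local update.} For a map $\psi$ from digits to digits with $\psi(0)=0$,
the operation $\op{send}_s(\psi,6)$ replaces every digit $v$ by $\psi(v)$. Taking
$\psi(1)=1$, we can make all heads apply any given map to the pair formed by
their accumulator and the bit under them.

\emph{Moving the data.} Apply $\op{send}_s(v\mapsto v\bmod2,\,2)$. This leaves
$h$ in register $j$ and puts $b$ in register $j+1$. Then apply
$\op{send}_{1-s}(v\mapsto3v,\,6)$. Every data bit has advanced by two
registers, and the digits now have the form $h+3b$. A local update restores the
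form $2h+b$.

\emph{Moving the heads.} Convert the digits to the form $h+3b$ by a local
update, and let $s$ be the class that now holds them. Apply
$\op{send}_s(v\mapsto v\bmod3,\,3)$, then $\op{send}_{1-s}(v\mapsto2v,\,6)$.
Every head has advanced by two registers, and the digits have the form $2h+b$.

Relative to the data, the heads can thus read, write, and step in either
direction, all in unison.

\emph{One step of the automaton.} Choose a circuit of NAND gates for~$\Phi$ in
which every output is a gate. Divide the data bits into blocks of
length~$\ell$. Block $\nu$ holds the $B$ bits of $\xi_\nu^t$, followed by one
zero bit for each gate. A head with accumulator~$0$ stands on its first bit.
Initially, block $\nu$ starts at register $2+2\ell\nu$.

The heads evaluate the gates in order. For each gate, a head loads one operand,
combines it with the other, and stores the result in its own block. An operand
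is an earlier result, or a state bit of its own or an adjacent block. The head
of block~$0$ reads zeros on its left, as required. Once all gates are
evaluated, each head copies the outputs to its state bits. It then clears the
other bits and its accumulator, and returns to the first bit.

By adding a trivial local update if needed, we may assume that the number of
operations is even. The configuration is then back in class~$0$, displaced by a
fixed number $\rho$ of registers, and it encodes $\xi^{t+1}$.

\emph{The schedule.} Let $T^0$ encode $\xi^0$, with all flags up. This tape is
even. One period of the schedule starts from level~$0$ and consists of
\begin{enumerate}
\item[(i)] the reverse of $\op{raise}(0)$, which puts all flags down;
\item[(ii)] the rows for one step of the automaton;
\item[(iii)] $\op{raise}(0)$, which makes the tape even again, and a return to
  level~$0$.
\end{enumerate}
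Let $X$ be its number of rows. The data~\eqref{e:data} have the
form~\eqref{e:words}, where $R$, $W_*$, and $W(\sigma)$ have lengths $2X$, $7$,
and $8\ell$. Lemma~\ref{l:waves} applies and gives~\eqref{e:assert}. Since
$f_{Xt}=0$, it also gives $n_i^k=4v_j$ at the point in the statement, where
$v_j$ is the digit after $t$ periods. The significand of $\ul p_i^k$ is then
the integer $2^{52}+2v_j$. Its last but one bit is $v_j\bmod2$, the data bit.
\end{proof}

\section{Consequences for Verification}
\label{sec:verif}

\subsection{From a Bit to a Large Error}

So far the error has remained small. We now let the simulated automaton trigger
its growth. Throughout this section, $H$ is an integer such that
\begin{equation}
\label{e:H}
240\le H\le2^{47},\qquad(1-a)\,H\le0.48.
\end{equation}
The value $H=240$ is allowed for every $a$ in $[0.998,1]$. The value $H=2^{47}$,
for which $Hu=2^{-10}$, is allowed when $a\ge1-2^{-49}$. This last number is the
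rounded square of $1-2^{-50}$, the largest CFL number accepted in~\cite{wave}.

\begin{lemma}
\label{l:alarm}
From a cellular automaton and $H$, one can compute words $R$, $W_*$, $W(\sigma)$
and a constant $C$ such that, under~\eqref{e:a} and~\eqref{e:H}, the run with
initial values~\eqref{e:words} behaves as follows.
\begin{enumerate}
\item If no state $\xi_\nu^t$ with $t\ge1$ has first bit~$1$, then
  \eqref{e:assert} holds everywhere.
\item Otherwise, take such a state with $t$ minimal, then $\nu$ minimal. We have
  $\Delta_i^k<-Hu$ at some point with $|i|+k\le C(t+\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the schedule of Theorem~\ref{th:ca}, insert $H$ rows $\op{alarm}$ between
(ii) and~(iii). At that stage, $V_j=3$ holds exactly when register $j$ contains
a head standing on a bit~$1$, that is, a first bit equal to~$1$. In the first
case, the new rows leave the tape unchanged, and Lemma~\ref{l:waves} applies.

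In the second case, consider period number $t$. Let $j$ be the first register
with $V_j=3$, and put $y=2j$. Up to the last $\op{alarm}$ of this period, the
final claim of Lemma~\ref{l:waves} applies with $Y=y$. The points with
$k-i\le2y+1$ thus have the values they would have if the rows $\op{alarm}$ did
nothing.

Now follow the points $(x-y-1,\,x+y+1)$, which carry flag $j+1$, through the
rows $\op{alarm}$ and the high idle rows between them. In their updates, $o$,
$m$, and $r$ lie in the region just described. So $E(z)-E(z')$ equals $-1$ for
an $\op{alarm}$ and $0$ for an idle row, and $-20\le z'<0$ in both. The
remaining operand $l$ is the preceding value along this line, and $D=l-z'$.

As long as $-H\le l\le0$, we have $|D|\le H$, and
\[(1-a+2^{-53})\,|D|\le0.48+2^{-6}<\tfrac12.\]
The levels are at most $-48$ and the flag starts from a negative value, so
$S<0$. By Lemma~\ref{l:local}(a), the flag loses one unit at each
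$\op{alarm}$. The value along the line therefore drops below $-H$, at the
latest after $H$ of these rows. This happens at a point with $x\le Xt$ and
$y=2(2+2\ell\nu+\rho t)$, where $X$ is the new length of the period. Since
$|i|+k=2\max(x,y+1)$, the bound follows.
\end{proof}

\subsection{Unbounded Grids}

\begin{theorem}
\label{th:undec}
Let $0.998\le a\le1$, and let $H$ satisfy~\eqref{e:H}. There are two words $L$
and~$R$, and an algorithm that turns a Turing machine into a word~$M$, with the
following property. Run the program on the infinite grid with the initial
values
\[\cdots L\,L\,L\,M\,R\,R\,R\cdots.\]
If the machine never halts, then $|\Delta_i^k|\le15\times2^{-53}$ everywhere. If
it halts, then $|\Delta_i^k|>H\times2^{-57}$ somewhere.

In particular, the set of words $M$ for which assertion~\eqref{e:assert} holds
everywhere is $\Pi^0_1$-complete, hence undecidable.
\end{theorem}

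\begin{proof}
Take a cellular automaton that simulates a fixed universal Turing machine.
Encode its states so that a blank cell without a head is $(0,\dots,0)$, and so
that the first bit is $1$ exactly in the halting state. Apply
Lemma~\ref{l:alarm}, and put $L=W(0,\dots,0)$. The word $M$ consists of the
words $W(\xi_\nu^0)$ for the initial segment that holds the head and the
description of the given machine, followed by~$W_*$. As $H\ge240$, halting
implies that \eqref{e:assert} fails. Finally, each $\ul p_i^k$ is computable
from~$M$, so the set in question is in~$\Pi_1^0$.
\end{proof}

For $a=1$, the exact scheme turns the initial errors into
$\frac12(\Delta_{i+k}^0+\Delta_{i-k}^0)$, which satisfies~\eqref{e:assert}
forever. The growth is then entirely due to the operations of the program.

\begin{corollary}
Let $a$, $L$, $R$ be as in Theorem~\ref{th:undec}.
\begin{enumerate}
\item For every sound proof system with recursively enumerable theorems, there
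  are infinitely many words $M$ for which \eqref{e:assert} holds on the whole
  infinite grid, but the system does not prove it.
\item No computable function of the length of $M$ bounds the first time step at
  which \eqref{e:assert} fails, among the words for which it does.
\end{enumerate}
\end{corollary}

\begin{proof}
If either claim were false, the set in Theorem~\ref{th:undec} would be
decidable. For the first, search in parallel for a proof and for a violation,
with a finite table of exceptions. For the second, compute all time steps up to
the bound. This is possible because each of them is eventually periodic on both
sides.
\end{proof}

\subsection{Bounded Grids}

Analyzers are often given fixed loop bounds and a set of possible values for
each input. The question is then decidable, and we can determine its
complexity.

\begin{theorem}
\label{th:finite}
Fix $a\in[0.998,1]$ and $H$ satisfying~\eqref{e:H}.
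\begin{enumerate}
\item Given a list of admissible initial values for $|i|\le K$, deciding whether
  \eqref{e:assert} holds in the triangle~\eqref{e:triangle} is P-complete under
  logarithmic-space reductions.
\item Given a set of at most two admissible values for each $|i|\le K$, deciding
  whether \eqref{e:assert} holds in that triangle for every choice of initial
  values is coNP-complete.
\end{enumerate}
Both problems remain hard under the promise that the largest error is either at
most $240\times2^{-57}$ or greater than $H\times2^{-57}$.
\end{theorem}

\begin{proof}
One run takes $O(K^2)$ operations, which gives membership in P and in coNP.

For hardness, fix a Turing machine that evaluates a Boolean circuit on given
input bits in polynomial time, halts if the output is~$0$, and loops otherwise.
Apply Lemma~\ref{l:alarm} to its automaton, encoded as in the previous proof.
If the machine halts, the large error appears in a triangle whose size $K$ is a
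fixed polynomial in the size of the circuit. The data~\eqref{e:words}, cut to
$|i|\le K$, are obtained by substituting fixed words for symbols. This reduces
the circuit value problem, which is P-complete~\cite{ladner}, to the first
question.

We may encode the states so that the two values of an input bit differ in a
single state bit. By~\eqref{e:data}, they then differ in a single initial value,
by~$8u$. Allowing both values for every input bit reduces the question whether
a circuit always outputs~$1$, which is coNP-complete, to the second question.
\end{proof}

For instance, take $a=1-2^{-49}$ and inputs as in item~2. Unless
$\mathrm P=\mathrm{NP}$, no polynomial-time analyzer always returns a valid
error bound within a factor $2^{47}/240>5\times10^{11}$ of the true worst case.

\subsection{Other Settings}

The arithmetic enters the proofs only through Lemma~\ref{l:local} and the
similar computation for the first time step. The results therefore carry over
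to the following variants.

\paragraph{Fused operations.} If the product by \texttt{a} and the last addition
are fused, then $\varepsilon=(a-1)D$, which has the required size and sign.
Fusing a doubling with a subtraction changes nothing.

\paragraph{Single precision.} For binary32, take $N=2^{24}$, $u=2^{-28}$, and
$H\le2^{18}$. Assertion~\eqref{e:assert} becomes $|\Delta_i^k|\le240u$.

\paragraph{Two and three dimensions.} Let $d\in\{2,3\}$. Suppose that
\texttt{dp} is the sum of $d$ second differences, each evaluated as in
Section~\ref{sec:scheme}, and that its coefficient $a'$ satisfies
$0.998\le da'\le1$. For data that depend only on $i_1+\dots+i_d$, these
differences are all equal to~$D$, and their sum is exact. Lemma~\ref{l:local}
then holds with $a=da'$.

\section{Conclusion}

For CFL numbers between $0.999$ and~$1$, a verified solver of the wave equation
contains a universal computer, which can be programmed through initial errors
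that its specification accepts. The compensation of round-off errors has a
part that is a property of the scheme, and this part is captured by the
quadratic bound of~\cite{wave}. Whether the errors of a particular run stay
small on an unbounded grid is as hard as the halting problem.

The scope of this result should be kept in mind. The initial errors are chosen
with care, so nothing follows about typical data or about correctly rounded
data. The undecidability statements need grids of unbounded size. The constants
are large: in particular, the length of the word $R$ in
Lemma~\ref{l:alarm} grows linearly with~$H$. The construction also relies on
the order in which the second difference is evaluated.

\medskip

Three questions remain. The first is whether universality persists for CFL
numbers far from~$1$, where rounding no longer suppresses dispersion at the
amplitudes that we use. The second is whether it persists when the whole update
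is rounded only once; a negative answer would give a new reason to prefer some
implementations to others. The third concerns a finite string over long times,
where the two waves are reflected and meet again.

\end{document}
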